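\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{ #1 \right\}}
\def \R {\mathbb{R}}
\def \EE {\mathcal{E}}
\def \RR {\mathcal{R}}
\def \e {\varepsilon}
\def \s {\sigma}
\def \HS {\mathrm{HS}}
\def \av {\mathrm{av}}
\def \tran {\mathsf{T}}
\def \one {\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Gaussian concentration for singular values]{Gaussian concentration for singular values of sub-gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

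\begin{document}

\begin{abstract}
Let $X$ be an $N \times n$ matrix with independent sub-gaussian entries of mean zero and
variance one. We prove that every $1$-Lipschitz function of the singular values of $X$ has
sub-gaussian fluctuations, with a bound that does not depend on $N$ and $n$. The function need not
be convex, and the entries may be discrete and unbounded. The same holds for products $BX$, where
$B$ is a fixed matrix of rank at least $n$ whose nonzero singular values are all of order one,
and for the eigenvalues of real sub-gaussian Wigner matrices.
\end{abstract}

\maketitle

\section{Concentration of singular values}

A vector with independent sub-gaussian coordinates can be much less concentrated than a Gaussian
vector. On the cube $\{-1,1\}^N$, some $1$-Lipschitz functions have variance of order $\sqrt N$.
If the coordinates are unbounded, even convex functions lose a logarithmic factor, see \cite{HT}.
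Rudelson and Vershynin \cite{RV} showed that Euclidean norms suffer no such loss when the
coordinates have unit variances. The norm of a vector is the only singular value of a one-column
matrix. In this paper we show that for any number of columns, the whole vector of singular values
concentrates like a Gaussian vector.

We write $\|\xi\|_{\psi_2} = \sup_{p \ge 1} p^{-1/2} (\E|\xi|^p)^{1/p}$ for the sub-gaussian norm, and
$\|A\|$ and $\|A\|_\HS$ for the operator and Hilbert-Schmidt norms. For a matrix $A$ with $n$ columns,
$s(A) = (s_1(A), \ldots, s_n(A))$ lists the singular values in non-increasing order.
Two results from \cite{RV} will be used. Let $\xi$ be a random vector with independent mean zero
coordinates such that $\|\xi_i\|_{\psi_2} \le K$. The first result is Hanson-Wright inequality
\cite{HW}, in the form
\begin{equation} \label{eq: HW}
\Pr{|\xi^\tran A \xi - \E \xi^\tran A \xi| > t}
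\le 2 \exp \Big[ - c \min \Big( \frac{t^2}{K^4 \|A\|_\HS^2}, \frac{t}{K^2 \|A\|} \Big) \Big].
\end{equation}
The second states that if the coordinates have unit variances, then
\begin{equation} \label{eq: RV}
\Pr{ \big| \|A\xi\|_2 - \|A\|_\HS \big| > t } \le 2 \exp \Big( - \frac{c t^2}{K^4 \|A\|^2} \Big).
\end{equation}
In both, $c>0$ is an absolute constant.

\begin{theorem}[Concentration of singular values] \label{thm: main}
  Let $X$ be an $N \times n$ random matrix with independent real entries such that
  $\E X_{ij} = 0$, $\E X_{ij}^2 = 1$ and $\|X_{ij}\|_{\psi_2} \le K$.
  Let $B$ be a fixed real matrix with $N$ columns and rank at least $n$, whose nonzero singular values
  are all at least $\kappa \|B\|$, where $0 < \kappa \le 1$.
  Then for every function $f : \R^n \to \R$ that is $1$-Lipschitz in the Euclidean metric
  and every $t \ge 0$,
  $$
  \Pr{ \big| f(s(BX)) - \E f(s(BX)) \big| > t } \le 2 \exp \Big( - \frac{c t^2}{\|B\|^2} \Big).
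  $$
  Here $c>0$ depends only on $K$ and $\kappa$.
\end{theorem}

Taking $B = I$ and transposing $X$ if necessary, we obtain the inequality for $s(X)$ in all
dimensions $N$ and $n$, with $c$ depending only on $K$. Orthogonal projections $B$ of rank at least
$n$ are also covered with $\kappa=1$. The version for symmetric matrices is Theorem~\ref{thm: Wigner}.

\begin{remark}[Related results]
  If the entries satisfy a logarithmic Sobolev inequality, then all Lipschitz functions of $X$
  concentrate, and Theorem~\ref{thm: main} is classical. If the entries are bounded, Talagrand's
  inequality \cite{T} applies to functions that are convex in the matrix.
  Guionnet and Zeitouni \cite{GZ} obtained concentration of spectral measures along these two routes.
  For symmetric matrices with bounded entries, the $l$-th eigenvalue, which is not convex, was treated
  in \cite{AKV, M} with constants that deteriorate with $l$. Krivelevich and Vu \cite{KV} asked
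  whether boundedness can be removed for the extreme eigenvalues.
  For general sub-gaussian entries, deviation bounds for the extreme singular values are given in
  \cite[Theorem~3.2]{RV} and \cite{WL}, but they are not centered at the mean.
  Variance bounds for linear statistics with rough test functions can be found in \cite{SW, LS}.

  One can also approach Lipschitz functions through rigidity. The spectrum of a Wigner matrix lies
  within Euclidean distance $n^{o(1)}$ of a fixed vector with high probability \cite{EYY}.
  This cannot give a dimension-free bound, since already for Gaussian matrices the distance is
  at least of order $\sqrt{\log n}$, see \cite{Gu}.
\end{remark}

\begin{remark}[The assumptions]
  The condition on the variances cannot simply be dropped, even for $n=1$ and $B=I$, see
  \cite[Proposition~3.1]{HT}. Nor can arbitrary means be allowed. Indeed, let $X$ be an $n \times n$
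  matrix of random signs and $D = \mathrm{diag}(n,\ldots,1)$. As $L \to \infty$, the vector
  $s(X + LD) - s(LD)$ converges to the diagonal of $X$, which is uniform on the cube.

  For $n=1$, inequality \eqref{eq: RV} requires nothing of $B$. For general $n$, we do not know whether
  the two conditions on $B$ can be removed. We also do not track the dependence of $c$ on $K$.
\end{remark}

The proof follows the entropy method \cite{BLM}. For a smooth function $\Psi$ of independent
sub-gaussian variables, we bound the entropy by $\|\nabla \Psi\|_2^2$ plus the sum of squared
Taylor remainders in the individual variables. (For other uses of second derivatives in concentration,
see \cite{AW, BGS}.) In general this sum grows with the dimension.
In Section~\ref{s: perturbation} we show that it stays bounded if $\Psi$ is a function of the singular
values and certain resolvent entries are bounded. The resolvent bounds are needed under an exponentially
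tilted law of $X$. We prove them in Section~\ref{s: HW}, with an error proportional to the entropy
being estimated. This error is absorbed in Section~\ref{s: entropy}.

From now on $C$, $c$, and the constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $K$ and $\kappa$.
After rescaling $B$, rotating its range and deleting zero rows, we can assume that $B$ is an $m \times N$
matrix with
$$
m \ge n, \qquad \kappa^2 I \preceq B B^\tran \preceq I.
$$
We set
$$
\s_l = \frac{s_l(BX)}{\sqrt n}, \qquad \alpha = \frac{m-n}{n}, \qquad
x_0 = \frac{\|B\|_\HS}{\sqrt n} \ge \kappa \sqrt{\alpha}.
$$

\section{Two consequences of Hanson-Wright inequality} \label{s: HW}

The first consequence allows us to disregard the singular values that are far from $x_0$.

\begin{lemma}[Outliers] \label{lem: outliers}
  There is $R \lesssim 1$ such that the random variable
  $$
  Y = \Big( n \sum_{l :\, |\s_l - x_0| > R} (\s_l - x_0)^2 \Big)^{1/2}
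  $$
  satisfies $\Pr{Y \ge t} \le C e^{-ct^2}$ for all $t \ge 0$.
\end{lemma}

\begin{proof}
It is enough to bound the probability that $t \le Y < 2t$ for $t \ge 1$, and to sum over
dyadic multiples of $t$. Suppose this event occurs.
Let $v_l$ be the right singular vectors of $BX$, and put
$$
S = X^\tran B^\tran B X - \|B\|_\HS^2 I, \qquad
Q = \sum_{l :\, |\s_l - x_0| > R} \frac{\s_l - x_0}{\s_l + x_0} \, v_l v_l^\tran .
$$
Then $\tr(QS) = Y^2 \ge t^2$. The rank of $Q$ is at most $d = \lfloor 4t^2/(R^2 n) \rfloor$, and
\begin{equation} \label{eq: Q}
\|Q\| \le 1, \qquad \|B\|_\HS \|Q\|_\HS \le 2t.
\end{equation}
Write $Q = V_1 \Lambda V_2^\tran$, where $V_1, V_2$ are $n \times d$ matrices of norm at most one and
$\Lambda$ is a diagonal matrix satisfying \eqref{eq: Q}. Each factor ranges over the unit ball of
a normed space of dimension at most $nd$. Fix $1/2$-nets of these balls, each of cardinality
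at most $5^{nd}$. Since $\tr(V_1 \Lambda V_2^\tran S)$ is linear in each factor, some product $Q'$ of
three net points satisfies $|\tr(Q'S)| \ge t^2/8$.

Every such product obeys \eqref{eq: Q}. For fixed $Q'$, the variable $\tr(Q'S)$ is a centered quadratic
form in the entries of $X$. Its matrix $Q' \otimes B^\tran B$ has operator norm at most $1$ and
Hilbert-Schmidt norm at most $2t$. By \eqref{eq: HW} and a union bound, our event has probability at most
$5^{12 t^2/R^2} \cdot 2 e^{-ct^2}$. It remains to take $R$ large.
\end{proof}

\subsection{The resolvent under a change of measure}

Consider the symmetric matrix
$$
H = \frac{1}{\sqrt n} \begin{bmatrix} 0 & (BX)^\tran \\ BX & 0 \end{bmatrix}
\quad \text{on } \R^n \oplus \R^m,
$$
and its resolvent $G(z) = (H-z)^{-1}$, where $z = x + i\eta$ and $\eta > 0$.
Let $e_1,\ldots,e_n$ be the coordinate vectors of the first summand, and let $b_1,\ldots,b_N$ be the
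columns of $B$ placed in the second summand. Thus $\Sigma := \sum_i b_i b_i^\tran \preceq I$.
Denote by $\rho_j$ the spectral measure of $H$ at $e_j$, and put
$$
r_j(z) = e_j^\tran G(z) e_j = \int \frac{d\rho_j(y)}{y-z}, \qquad
\omega(z) = z + \frac1n \tr \Sigma G(z).
$$
The subscript ``av'' denotes the average over $j \le n$. The measure $\rho_\av$ is uniform on
the $2n$ points $\pm \s_l$, and for every function $g$ we have
\begin{equation} \label{eq: trace}
\tr g(H) = 2n \int g \, d\rho_\av + n \alpha \, g(0).
\end{equation}
The first summand of $\R^n \oplus \R^m$ contributes $n \int g \, d\rho_\av$ to this trace.
On the second one $\Sigma \succeq \kappa^2 I$, so
\begin{equation} \label{eq: Im omega}
\im \omega \ge \kappa^2 \im r_\av .
\end{equation}
We will use two standard properties of analytic maps $F$ of the upper half-plane into itself:
\begin{equation} \label{eq: Pick}
|F'(z)| \le \frac{\im F(z)}{\eta}, \qquad \eta \mapsto \eta \im F(x+i\eta) \text{ is non-decreasing}.
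\end{equation}
In particular, $|F'/F| \le 1/\eta$, and so $\eta |F(x+i\eta)|$ is non-decreasing as well.

Now we introduce a quantity that measures how atypical $X$ is. Let
$$
\theta_j(x) = \sup \{ \eta > 0 :\, |r_j(x+i\eta)| > 40/\kappa \}, \qquad \sup \emptyset = 0.
$$
Since $|r_j| \le 1/\eta$, we have $\theta_j \le 1/40$.
Call the $j$-th column of $BX$ \emph{degenerate} if its distance to the span of the other columns
is less than $\frac{\kappa}{2}\sqrt{m-n}$. Put $\delta_j = \min(\alpha, \sqrt\alpha)$ for degenerate
columns and $\delta_j = 0$ for the others. For $U \ge 1$, let
$$
\zeta_U(x) = \big( 1 + U^{-4} (x-x_0)^2 \big)^{-1/2} + \big( 1 + U^{-4} (x+x_0)^2 \big)^{-1/2}.
$$
Define
$$
\EE(X) = n \sum_{j=1}^n \Big( \int_\R \theta_j(x)^2 \zeta_1(x)^2 \, dx + \theta_j(0)^2 + \delta_j^2 \Big).
$$

Let $\mu$ be the law of $X$, and let $\nu$ be a probability measure with a bounded positive density with
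respect to $\mu$. The relative entropy $D(\nu \| \mu) = \int \log (d\nu/d\mu) \, d\nu$ satisfies
\begin{equation} \label{eq: DV}
\int F \, d\nu \le D(\nu \| \mu) + \log \int e^F d\mu,
\end{equation}
see \cite[Section~4.9]{BLM}. Consider the conditional law under $\nu$ of the $j$-th column of $X$ given the other
columns. We denote by $D_j$ the $\nu$-expectation of its entropy relative to the original law of that column.

\begin{lemma}[Resolvent bounds] \label{lem: resolvent}
  For every such $\nu$ we have $\E_\nu \EE \lesssim 1 + \sum_j D_j$.
\end{lemma}

The combination of Schur complements with Hanson-Wright inequality is standard in local laws \cite{ESY},
and so is bounding a resolvent by comparing imaginary parts \cite{AEK}.
We will not need to identify a limiting spectral distribution.

\begin{proof}
Suppose that an event $\Omega$ has conditional $\mu$-probability at most $Ce^{-2u}$ given all columns but
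the $j$-th, where $u>0$ is a number. Applying \eqref{eq: DV} conditionally to $F = u \one_\Omega$, we get
\begin{equation} \label{eq: transfer}
\nu(\Omega) \le \frac{D_j + C e^{-u}}{u}.
\end{equation}

\medskip
{\bf Step 1: degenerate columns.}
We may assume that $\alpha>0$. Let $P$ be the projection in $\R^m$ onto the orthogonal complement of all columns
of $BX$ but the $j$-th. Then $\|PB\| \le 1$ and $\|PB\|_\HS^2 \ge \kappa^2 n \alpha$. By \eqref{eq: RV},
the $j$-th column is degenerate with conditional probability at most $2e^{-cn\alpha}$.
Hence \eqref{eq: transfer} gives
\begin{equation} \label{eq: delta}
\E_\nu n \delta_j^2 \lesssim \min(\alpha,1) (D_j + e^{-cn\alpha}) \lesssim D_j + 1/n.
\end{equation}

\medskip
{\bf Step 2: good columns.}
Let $G^{(j)}$ be the resolvent of $H$ with the $j$-th row and column deleted, extended by zeros.
Put $h_j = He_j = n^{-1/2} \sum_i X_{ij} b_i$. By the Schur complement formula,
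$$
r_j = -1/\omega_j, \quad \text{where} \quad \omega_j(z) = z + h_j^\tran G^{(j)}(z) h_j.
$$
The $\mu$-expectation of $\omega_j$ given the other columns is
$\omega_j^\circ = z + \frac1n \tr \Sigma G^{(j)}$. The matrix $G - G^{(j)} = G e_j e_j^\tran G / r_j$ has
trace norm $\im r_j / (\eta |r_j|) \le 1/\eta$. Therefore
\begin{equation} \label{eq: minor}
|\omega_j^\circ - \omega| \le \frac{1}{n\eta}.
\end{equation}
The difference $\omega_j - \omega_j^\circ$ is a centered quadratic form in the $j$-th column of $X$.
Its matrix has operator norm at most $1/(n\eta)$, and squared Hilbert-Schmidt norm at most
$n^{-2} \tr \Sigma G^{(j)} G^{(j)*} \le \im \omega_j^\circ / (n\eta)$.
Applying \eqref{eq: HW} to the real and imaginary parts, we see that
\begin{equation} \label{eq: good}
|\omega_j - \omega_j^\circ| \le \tfrac12 \im \omega_j^\circ
\end{equation}
fails with conditional probability at most $4 \exp(-c n \eta \im \omega_j^\circ)$.

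This bound is weak where $\im \omega_j^\circ$ is small, so we will use it at a higher point.
Put $\e = \kappa/100$ and fix $z = x+i\eta$ with $n\eta \ge 1/\e$. Write $\Lambda_F(h) = h \im F(x+ih)$, and let
$$
\eta_j = \min \{ h \ge \eta :\, \Lambda_{\omega_j^\circ}(h) \ge \e \eta \}, \qquad z_j = x + i \eta_j.
$$
The point $z_j$ does not depend on the $j$-th column. Call $j$ \emph{good} if \eqref{eq: good} holds at $z_j$.
By \eqref{eq: transfer},
\begin{equation} \label{eq: bad}
\nu \{ j \text{ is not good} \} \lesssim \frac{D_j + e^{-cn\eta}}{n\eta}.
\end{equation}

\medskip
{\bf Step 3: comparison of imaginary parts.}
We claim that if at least half of the indices are good, then $|r_j(z)| \le 20/\kappa$ for every good $j$.

For $\eta \le h < \eta_j$ we have $\Lambda_{\omega_j^\circ}(h) \le \e\eta$. If $j$ is good, then also
$\Lambda_{\omega_j}(h) \le \Lambda_{\omega_j}(\eta_j) \le \frac32 \e \eta$.
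By \eqref{eq: Pick}, $|F'(x+ih)| \le \Lambda_F(h)/h^2$. Integrating from $\eta$ to $\eta_j$ and using
\eqref{eq: minor}, we obtain for good $j$ that
\begin{equation} \label{eq: descent}
|\omega_j^\circ(z_j) - \omega(z)| \le 2\e, \qquad |\omega_j(z_j) - \omega_j(z)| \le \tfrac32 \e.
\end{equation}
Let $\eta_* = \min \{ h \ge \eta :\, \Lambda_\omega(h) \ge 2\e\eta \}$ and $\Lambda = \Lambda_\omega(\eta_*)$.
By \eqref{eq: minor}, the functions $\Lambda_\omega$ and $\Lambda_{\omega_j^\circ}$ differ by at most
$1/n \le \e\eta$. So $\eta_j \le \eta_*$. Also $\Lambda_{\omega_j^\circ}(\eta_j) \ge \Lambda/2$, because
either $\Lambda = 2\e\eta$ or $\eta_j = \eta_* = \eta$. Thus for good $j$,
$$
\Lambda_{r_j}(\eta_*) \ge \Lambda_{r_j}(\eta_j)
= \frac{\Lambda_{\omega_j}(\eta_j)}{|\omega_j(z_j)|^2}
\ge \frac{\Lambda}{9 (|\omega(z)| + 2\e)^2}.
$$
On the other hand, \eqref{eq: Im omega} says that the average of $\Lambda_{r_j}(\eta_*)$ over all $j$ is at most
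$\Lambda/\kappa^2$. If half of the indices are good, it follows that $|\omega(z)| + 2\e \ge \kappa/5$.
Using \eqref{eq: good} and \eqref{eq: descent} once more, we get for good $j$
$$
|\omega_j(z)| \ge \tfrac12 (|\omega(z)| - 2\e) - \tfrac32 \e \ge \frac{\kappa}{10} - \frac{7\e}{2} \ge \frac{\kappa}{20}.
$$
This proves the claim.

\medskip
{\bf Step 4: summation over scales.}
The claim, Markov's inequality and \eqref{eq: bad} yield
$$
\sum_j \nu \{ |r_j(z)| > 20/\kappa \} \le 3 \sum_j \nu \{ j \text{ is not good} \}
\lesssim \frac{\sum_j D_j + n e^{-cn\eta}}{n\eta}.
$$
The resulting bound on the first sum holds trivially for $n\eta < 1/\e$ too.
Since $\eta |r_j(x+i\eta)|$ is non-decreasing,
$\theta_j(x)^2$ is at most the sum of $\eta^2$ over those $\eta \in \{1, \frac12, \frac14, \ldots\}$ for which
$|r_j(x+i\eta)| > 20/\kappa$. Hence for every $x \in \R$,
$$
\E_\nu \, n \sum_j \theta_j(x)^2
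\lesssim \sum_{\eta = 1, \frac12, \frac14, \ldots} \eta \Big( \sum_j D_j + n e^{-cn\eta} \Big)
\lesssim 1 + \sum_j D_j.
$$
Together with \eqref{eq: delta} and the bound $\int \zeta_1^2 \lesssim 1$, this proves the lemma.
\end{proof}

\section{Perturbation of one entry} \label{s: perturbation}

This section is deterministic. We estimate how a function of the singular values responds to a change in one
entry, using the resolvent on a curve in the upper half-plane.

Let $\phi$ be a positive $C^1$ function on $\R$ with $|\phi'| \lesssim 1$, and put $z_x = x + i\phi(x)$.
A \emph{weight} is a positive $C^1$ function $w$ with $|w'| \lesssim w/\phi$. Products and square roots of
weights are weights. A real $C^1$ function $g$ is \emph{controlled} by $w$ if $|g| \lesssim w$ and
$|g'| \lesssim w/\phi$. For finitely supported signed measures on $\R$ we write
\begin{gather*}
\hat\pi(x) = \int \frac{d\pi(y)}{y - z_x}, \qquad
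\pi^*(x) = \im \int \frac{d|\pi|(y)}{y - z_x}, \\
[\pi_1,\pi_2]_g = \iint \frac{g(x)-g(y)}{x-y} \, d\pi_1(x) \, d\pi_2(y),
\end{gather*}
where the divided difference means $g'(x)$ if $x=y$.

\begin{lemma}[Divided differences] \label{lem: kernel}
  If $g$ is controlled by a weight $w$, then
  $$
  \Big| [\pi_1,\pi_2]_g + \int g \re \hat\pi_2 \, d\pi_1 + \int g \re \hat\pi_1 \, d\pi_2 \Big|
  \lesssim \int w \pi_2^* \, d|\pi_1| + \int w \pi_1^* \, d|\pi_2|.
  $$
\end{lemma}

\begin{proof}
With $h = x-y$, it suffices to prove the pointwise bound
$$
\Big| \frac{g(x)-g(y)}{h} - \frac{g(x) h}{h^2 + \phi(x)^2} + \frac{g(y) h}{h^2 + \phi(y)^2} \Big|
\lesssim \frac{w(x) \phi(x)}{h^2 + \phi(x)^2} + \frac{w(y) \phi(y)}{h^2 + \phi(y)^2}.
$$
By symmetry, assume that $\phi(x) \ge \phi(y)$. If $|h| \le c\phi(x)$ with $c$ small, then $\phi$ and $w$ change by
bounded factors between $x$ and $y$. Each of the three terms on the left is then $O(w(x)/\phi(x))$, which is enough.
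If $|h| > c\phi(x)$, the bound follows because the expression on the left equals
$$
\frac{g(x) \phi(x)^2}{h (h^2 + \phi(x)^2)} - \frac{g(y) \phi(y)^2}{h (h^2 + \phi(y)^2)}. \qedhere
$$
\end{proof}

Let $H$ be any real symmetric matrix, and let $e$, $b$ be real vectors with $\|e\|_2 = 1$ and $\|b\|_2 \le 1$.
Put $H_t = H + t(be^\tran + eb^\tran)$, and define the measures $\rho^t$, $\gamma^t$, $\beta^t$ by
$$
\int g \, d\rho^t = e^\tran g(H_t) e, \qquad
\int g \, d\gamma^t = b^\tran g(H_t) e, \qquad
\int g \, d\beta^t = b^\tran g(H_t) b.
$$
Note that $\gamma^t(\{x\})^2 \le \rho^t(\{x\}) \beta^t(\{x\})$.
For $g \in C^1$, the Daleckii-Krein formula for the derivative of $g(H_t)$, see
\cite[Theorem~V.3.3]{Bh}, reads
\begin{equation} \label{eq: DK}
\begin{gathered}
\frac{d}{dt} \int g \, d\rho^t = 2 [\rho^t,\gamma^t]_g, \qquad
\frac{d}{dt} \int g \, d\beta^t = 2 [\beta^t,\gamma^t]_g, \\
\frac{d}{dt} \int g \, d\gamma^t = [\rho^t,\beta^t]_g + [\gamma^t,\gamma^t]_g.
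\end{gathered}
\end{equation}
Let $r^t = \hat\rho^t$, $q^t = \hat\gamma^t$ and $p^t = \hat\beta^t$. We drop the superscript when $t=0$.

\begin{lemma}[Rank two perturbation] \label{lem: rank two}
  Let $1 \le L \lesssim 1$ and $T>0$. Assume that $|r| \le L$ and $\phi \ge 100 L T^2$ on $\R$.
  If $a$ is controlled by a weight $w$, then for all $|t| \le T$,
  \begin{multline*}
  \Big| \frac{d}{dt} \int a \, d\gamma^t \Big| + \sum_x \frac{w(x)}{\phi(x)} \rho^t(\{x\}) \beta^t(\{x\}) \\
  \lesssim \int w \, d\beta + \Big| \int a p \, d\rho \Big| + \int w \im p \, d\rho + \int w |q|^2 \, d\rho.
  \end{multline*}
\end{lemma}

The right side refers only to the unperturbed matrix. It is essential that the absolute value in its second
term is outside the integral.

\begin{proof}
We may assume that $b \ne 0$. Put $v = \im p + |q|^2$.

\medskip
{\bf Step 1: stability of the resolvent.}
Let $G_t = (H_t - z_x)^{-1}$ and $G = G_0$. Since $\phi \|Ge\|_2^2 = \im r$ and $\phi \|Gb\|_2^2 = \im p$, we have
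$$
|q|^2 \le L/\phi, \qquad |p| \le 1/\phi, \qquad |p|^2 \le \im p / \phi.
$$
In particular, $T\sqrt v \le 1$ and $T|p| \le \sqrt v$. Differentiating in $x$ gives
$|p'| \lesssim \|Gb\|_2^2 = \im p/\phi$ and $|q'| \lesssim \|Ge\|_2 \|Gb\|_2 \lesssim \sqrt v/\phi$.
So $v$ is a weight.

The number $\Delta = (1+tq)^2 - t^2 pr$ satisfies $|\Delta - 1| \le 1/2$. The resolvent identity gives
$$
G_t e = \frac{(1+tq) Ge - t r \, Gb}{\Delta}, \qquad G_t b = \frac{(1+tq) Gb - t p \, Ge}{\Delta}.
$$
Therefore $r^t = r/\Delta$, $p^t = p/\Delta$, $q^t = (q + tq^2 - tpr)/\Delta$, and
$\im p^t = \phi \|G_t b\|_2^2 \lesssim \im p + T^2|p|^2$. By Cauchy-Schwarz inequality,
$(\gamma^t)^* \le (\im r^t \im p^t)^{1/2}$. We conclude that
\begin{equation} \label{eq: stability}
|r^t| \lesssim 1, \qquad
T|p^t| + |q^t| + (\gamma^t)^* \lesssim \sqrt v \le 1/T, \qquad
\im p^t + |p^t - p| \lesssim v.
\end{equation}

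\medskip
{\bf Step 2: stability of the spectral measures.}
Let
$$
S(t) = \int w \, d\beta^t + \int wv \, d\rho^t.
$$
By Cauchy-Schwarz inequality, $\int w \sqrt v \, d|\gamma^t| \le S(t)$.
We differentiate using \eqref{eq: DK}, and apply Lemma~\ref{lem: kernel} with $g = w$ and with $g = wv$.
By \eqref{eq: stability},
$$
|S'(t)| \lesssim \int w \sqrt v \, d\beta^t + \int w |p^t| \, d|\gamma^t|
+ \int w v^{3/2} \, d\rho^t + \int wv \, d|\gamma^t| \lesssim \frac{S(t)}{T}.
$$
Gronwall's inequality gives $S(t) \lesssim S(0)$ for $|t| \le T$.
Since $\rho^t(\{x\}) \le \phi(x) \im r^t(x) \lesssim \phi(x)$, the sum over $x$ in the statement is $O(S(0))$.

\medskip
{\bf Step 3: the singular term.}
By \eqref{eq: DK}, Lemma~\ref{lem: kernel} and \eqref{eq: stability},
$$
\frac{d}{dt} \int a \, d\gamma^t
= - \int a \re p^t \, d\rho^t + O(S(t))
= - \int a \re p \, d\rho^t + O(S(0)).
$$
It remains to replace $\rho^t$ by $\rho$. The function $g = T a \re p$ is controlled by the weight $w\sqrt v$.
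The same three facts give
$$
\Big| \frac{d}{dt} \int g \, d\rho^t \Big|
\lesssim \int w v \, d\rho^t + \int w \sqrt v \, d|\gamma^t| \lesssim S(0).
$$
Integrating in $t$ and dividing by $T$, we get $\int a \re p \, d(\rho^t - \rho) = O(S(0))$.
\end{proof}

\subsection{Summing over the entries}

We return to the matrix $H$ of Section~\ref{s: HW}. With $R$ from Lemma~\ref{lem: outliers}, let
$J = \{ x :\, ||x| - x_0| \le R+1 \}$. Fix a smooth odd function $\chi$ such that
$$
0 \le \chi' \le \one_J, \qquad |\chi''| \lesssim 1, \qquad \chi'(x) = 1 \text{ whenever } ||x| - x_0| \le R.
$$
Then $|\chi| \le 2R+2$. We write $\chi(\s) = (\chi(\s_1), \ldots, \chi(\s_n))$, and $E_{ij}$ for the matrix units.

\begin{proposition}[Taylor remainders] \label{prop: Taylor}
  Let $k \ge 1$. Let $\Phi : \R^n \to \R$ be invariant under permutations and sign changes of the coordinates.
  Assume that $\|\nabla \Phi\|_2 \le k/\sqrt n$ and that $\nabla \Phi$ is $1$-Lipschitz.
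  Then $\Psi(X) = n \Phi(\chi(\s))$ has partial derivatives, and the quantities
  $$
  \RR_{ij}(u) = \Psi(X + uE_{ij}) - \Psi(X) - u \, \partial_{ij} \Psi(X), \qquad
  M_{ij} = \sup_{u \in \R} \frac{|\RR_{ij}(u)|}{(1+|u|)^7}
  $$
  satisfy, for every $N \times n$ matrix $X$,
  $$
  \sum_{i,j} (\partial_{ij} \Psi)^2 \le k^2, \qquad |\RR_{ij}(u)| \lesssim u^2, \qquad
  \sum_{i,j} M_{ij}^2 \lesssim k^2 + \EE(X).
  $$
\end{proposition}

\begin{proof}
{\bf Step 1: reduction to a linear statistic.}
Fix $X$ and put $y = \chi(\s)$. Compare $\nabla \Phi$ at $y$ and at the images of $y$ under the reflections
that preserve $\Phi$. This gives $|\partial_l \Phi(y) \pm \partial_{l'} \Phi(y)| \le |y_l \pm y_{l'}|$ for all $l,l'$.
Hence there is an odd $C^1$ function $a_0$ with $|a_0'| \le 2$ and $a_0(y_l) = \partial_l \Phi(y)$ for all $l$.
Let $A_0(x) = \int_0^x a_0$. The functions $\Phi(y')$ and $\sum_l A_0(y_l')$ have the same gradient at $y' = y$, so
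\begin{equation} \label{eq: linearization}
\Big| \Phi(y') - \Phi(y) - \sum_l \big( A_0(y_l') - A_0(y_l) \big) \Big| \le \tfrac32 \|y' - y\|_2^2
\quad \text{for all } y' \in \R^n.
\end{equation}
Put $A = A_0 \circ \chi$ and $a = A'$. Then
\begin{equation} \label{eq: a}
a(0) = 0, \qquad |a| + |a'| \lesssim \one_J, \qquad
\sum_j \int a^2 \, d\rho_j = \sum_l a(\s_l)^2 \le \frac{k^2}{n}.
\end{equation}

Replacing $X$ by $X + uE_{ij}$ replaces $H$ by $H_t$ with $e = e_j$, $b = b_i$ and $t = u/\sqrt n$.
Let $y(t)$ be the corresponding value of $\chi(\s)$. We have $\sum_l A_0(y_l(t)) = \frac12 \tr A(H_t)$,
and the derivative of this function is $\int a \, d\gamma^t$.
By Rellich's theorem \cite[Section~II.6]{Ka}, the eigenvalues $\lambda_l(t)$ and orthonormal eigenvectors $v_l(t)$
of $H_t$ can be chosen analytic in $t$. Then $\lambda_l' = 2 \langle v_l, e \rangle \langle v_l, b \rangle$, so
$$
\sum_l \Big( \frac{d}{dt} \chi(\lambda_l(t)) \Big)^2 \le 4 \sum_{x \in J} \rho^t(\{x\}) \beta^t(\{x\}).
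$$
Sorting the coordinates does not increase Euclidean distances, so this also controls $\|y(t) - y\|_2$.
From \eqref{eq: linearization} we find that $\partial_{ij} \Psi = \sqrt n \, b_i^\tran a(H) e_j$ and
\begin{equation} \label{eq: remainder}
|\RR_{ij}(u)| \lesssim u^2 \sup_{|t| \le |u|/\sqrt n}
\Big( \Big| \frac{d}{dt} \int a \, d\gamma^t \Big| + \sum_{x \in J} \rho^t(\{x\}) \beta^t(\{x\}) \Big).
\end{equation}
The first assertion follows from \eqref{eq: a} and $\Sigma \preceq I$.
Since $|a'| \lesssim 1$, formulas \eqref{eq: DK} and \eqref{eq: remainder} give the second assertion in the form
\begin{equation} \label{eq: crude}
|\RR_{ij}(u)| \lesssim u^2 \|b_i\|_2^2.
\end{equation}

For the third assertion, fix $j$ and put $\Theta = \theta_j + \theta_\av$. We will show that for every $U \ge 1$,
\begin{equation} \label{eq: goal}
\sum_i \sup_{|u| \le U} \RR_{ij}(u)^2 \lesssim U^{12} \, n \, Q_j,
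\end{equation}
where
$$
Q_j = \int a^2 \, d(\rho_j + \rho_\av) + \int \Theta^2 \zeta_1^2 \, dx + \Theta(0)^2 + \delta_j^2 + \frac{1}{n^2}.
$$
This is enough. Indeed, $M_{ij}^2 \le \sum_{U=1}^\infty U^{-14} \sup_{|u| \le U} \RR_{ij}(u)^2$, while
$n \sum_j Q_j \lesssim k^2 + \EE(X)$ by \eqref{eq: a}.

If $\delta_j > 1$, then $\sum_i \|b_i\|_2^4 \le m \le 2n\alpha = 2 n \delta_j^2$, and \eqref{eq: goal} follows from
\eqref{eq: crude}. So we assume that $\delta_j \le 1$.

\medskip
{\bf Step 2: choice of the curve and the weight.}
By \eqref{eq: Pick}, $|r_{j'}(x+i\eta)| \le \frac{40}{\kappa} (1 + \theta_{j'}(x)/\eta)$ for every $j'$.
So $|r_j|$ and $|r_\av|$ are at most $80/\kappa$ when $\eta > \Theta(x)$. Let
$$
\tau(x) = \inf_{x'} \big( \Theta(x') + |x-x'| \big).
$$
This function is $1$-Lipschitz, and $\tau \le \Theta \le 1$. If $\eta > \tau(x)$, then some $x'$ satisfies both
$\Theta(x') < \eta$ and $|x-x'| < \eta$. Moving horizontally and using \eqref{eq: Pick}, we obtain
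\begin{equation} \label{eq: bounded}
|r_j(x+i\eta)|, \; |r_\av(x+i\eta)| \le L := 240/\kappa \quad \text{for } \eta \ge \tau(x), \; \eta > 0.
\end{equation}

Put $T = U/\sqrt n$ and $\phi_0 = |a| + \tau + \delta_j + 100LT^2$. Mollifying $\frac32 \phi_0$, we find a smooth
function $\phi$ with $\phi_0 \le \phi \le 2\phi_0$ and $|\phi'| \lesssim 1$. Let $w = \phi \, \zeta_U$.
It is a weight, because $|\zeta_U'| \le \zeta_U/U^2$ and $\phi \lesssim U^2$.
It controls $a$, because $\zeta_U \gtrsim 1$ on $J$. We claim that
\begin{equation} \label{eq: w}
\int w^2 \, d(\rho_j + \rho_\av) + \alpha \, w(0)^2 \lesssim U^8 Q_j.
\end{equation}
We have $w \lesssim U^4 \zeta_1 \cdot (|a| + \tau + \delta_j + 1/n)$, $a(0)=0$, and
$\alpha \zeta_1(0)^2 \le 4/\kappa^2$. So only the integral of $\tau^2 \zeta_1^2$ against
$\pi = \rho_j + \rho_\av$ needs an argument. By \eqref{eq: bounded}, the interval
$I_{x'} = [x' - \tau(x'), x' + \tau(x')]$ satisfies $\pi(I_{x'}) \lesssim \tau(x')$ whenever $\tau(x')>0$.
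If $|x-x'| \le \tau(x)/2$, then $x \in I_{x'}$, $\tau(x) \le 2\tau(x')$ and $\zeta_1(x) \lesssim \zeta_1(x')$.
By Fubini's theorem,
$$
\int \tau^2 \zeta_1^2 \, d\pi
= \iint_{|x-x'| \le \tau(x)/2} \tau(x) \zeta_1(x)^2 \, dx' \, d\pi(x)
\lesssim \int \tau(x')^2 \zeta_1(x')^2 \, dx'.
$$
This proves \eqref{eq: w}.

\medskip
{\bf Step 3: reduction to Hilbert-Schmidt norms.}
Write $\rho = \rho_j$, and consider the matrices
$$
\Gamma_g = \int g(x) G(z_x) \, d\rho(x), \qquad
\Gamma = \int w(x) \, G(z_x) e_j e_j^\tran G(z_x)^* \, d\rho(x).
$$
They do not depend on $i$. By \eqref{eq: remainder} and Lemma~\ref{lem: rank two},
$$
\sup_{|u| \le U} |\RR_{ij}(u)| \lesssim U^2 \big( b_i^\tran w(H) b_i + |b_i^\tran \Gamma_a b_i|
+ |b_i^\tran \Gamma_w b_i| + b_i^\tran \Gamma b_i \big).
$$
Since $\|B\| \le 1$, every matrix $Z$ satisfies $\sum_i |b_i^\tran Z b_i|^2 \le \|Z\|_\HS^2$.
So it remains to show that each of $w(H)$, $\Gamma_a$, $\Gamma_w$ and $\Gamma$ has squared Hilbert-Schmidt norm
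$O(U^8 n Q_j)$.

For $w(H)$, this follows from \eqref{eq: trace} and \eqref{eq: w}.
For $\Gamma$, we use the resolvent identity, the inequality $2w(x)w(x') \le w(x)^2 + w(x')^2$, and the bounds
\eqref{eq: bounded} and $\phi \ge 1/n$:
\begin{align*}
\|\Gamma\|_\HS^2
&= \iint w(x) w(x') \Big| \frac{r_j(z_x) - \overline{r_j(z_{x'})}}{z_x - \overline{z_{x'}}} \Big|^2 d\rho(x) \, d\rho(x') \\
&\lesssim \int w(x)^2 \, \frac{\im r_j(z_x)}{\phi(x)} \, d\rho(x) \lesssim n \int w^2 \, d\rho.
\end{align*}

\medskip
{\bf Step 4: Carleson embedding.}
In view of \eqref{eq: w}, the proof will be finished once we show that
$\|\Gamma_g\|_\HS^2 \lesssim n \int g^2 \, d\rho$ for real $g$. By \eqref{eq: trace},
\begin{multline} \label{eq: Gamma}
\|\Gamma_g\|_\HS^2
= 2n \iint g(x) g(x') \, \frac{r_\av(z_x) - \overline{r_\av(z_{x'})}}{z_x - \overline{z_{x'}}} \, d\rho(x) \, d\rho(x') \\
+ n \alpha \Big| \int \frac{g(x)}{z_x} \, d\rho(x) \Big|^2.
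\end{multline}
Carleson's theorem \cite[Theorem~II.3.9]{Ga} states that if a measure on the upper half-plane gives
mass $O(|I|)$ to every square $I \times (0,|I|]$, then the Hardy space $H^2$ embeds into its $L^2$ space
with norm $O(1)$. The image of $\rho$ under $x \mapsto z_x$ is such a measure. Indeed, if the square contains a
point $z_x$, then $\rho(I) \le 2|I| \im r_j(x + i|I|) \le 2L|I|$ by \eqref{eq: bounded}.
Composing the embedding with its adjoint, we see that the kernel $1/(z_x - \overline{z_{x'}})$ defines an operator
of norm $O(1)$ on $L^2(\rho)$. Since $|r_\av(z_x)| \le L$, the first term in \eqref{eq: Gamma} is
$O(n \int g^2 d\rho)$.

By Cauchy-Schwarz inequality, the second term obeys the same bound provided that
$\alpha \int |z_x|^{-2} d\rho \lesssim 1$. Let $\alpha>0$ and $\eta = \phi(0)$. Since $\phi$ is Lipschitz,
$|z_x|^2 \gtrsim x^2 + \eta^2$. So we need to check that
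\begin{equation} \label{eq: zero}
\frac{\im r_j(i\eta)}{\eta} \lesssim \frac{1}{\alpha}.
\end{equation}
If the $j$-th column is degenerate, then $\eta \ge \delta_j = \alpha$, and \eqref{eq: zero} follows from
\eqref{eq: bounded}. Otherwise the projection of $h_j$ onto the kernel of the $j$-th minor of $H$ has squared norm
at least $\kappa^2 \alpha/4$. Then $\eta \im \omega_j(i\eta) \ge \kappa^2 \alpha/4$, and \eqref{eq: zero} follows from
$|r_j| \le 1/\im \omega_j$.
\end{proof}

\section{Entropy and the proof of the main theorem} \label{s: entropy}

Sub-gaussian measures need not satisfy a logarithmic Sobolev inequality. The next lemma is a substitute,
which applies to functions that are close to linear.

\begin{lemma}[Entropy in one variable] \label{lem: entropy}
  There is $\e_0 > 0$ depending only on $K$ with the following property.
  Let $\mu$ be the law of a mean zero random variable $\xi$ with $\|\xi\|_{\psi_2} \le K$.
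  Let $h$ be a bounded differentiable function and $M$ a measurable function such that
  $$
  |h(x+u) - h(x) - u h'(x)| \le \min \big( \e_0 u^2, \, M(x) (1+|u|)^7 \big) \quad \text{for all } x, u \in \R.
  $$
  Then the probability measure $\nu$ proportional to $e^h \mu$ satisfies
  $$
  D(\nu \| \mu) \lesssim \int \big( h'(x)^2 + M(x)^2 \big) \, d\nu(x).
  $$
\end{lemma}

\begin{proof}
Denote the entropy by $D$ and the integral by $S$. We may assume that $\E h(\xi) = 0$.
By Jensen's inequality and \eqref{eq: DV},
$D \le \int h \, d\nu \le \frac12 D + \frac12 \log \E e^{2h(\xi)}$. Thus $D \le \log \E e^{2h(\xi)}$.

Inequality \eqref{eq: DV} also gives $\int x^2 d\nu \lesssim 1 + D$. By Markov's inequality, there is a point $x$ with
$$
x^2 \lesssim 1 + D, \qquad h'(x)^2 + M(x)^2 \le 3S.
$$
Let $g(y) = h(y) - h(x) - (y-x) h'(x)$ and $Z = g(\xi) - \E g(\xi)$. Then $h(\xi) = h'(x) \xi + Z$.
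Cauchy-Schwarz inequality and the sub-gaussian bound on the moment generating function of $\xi$ give
$$
D \le CS + \tfrac12 \log \E e^{4Z}.
$$
We have $|Z| \lesssim \e_0 (1 + x^2 + \xi^2)$. So for small $\e_0$, the last term is at most $C\e_0(1+D)$.
If $D \ge 1$, this is at most $D/2$, and we are done. If $D < 1$, then $|x| \lesssim 1$, and we also have
$|Z| \lesssim M(x) (1+|\xi|)^7$. Since $\E Z = 0$,
$$
\log \E e^{4Z} \le 8 \E Z^2 e^{4|Z|} \lesssim M(x)^2 \le 3S. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Fix $k \ge 1$. We will bound the probability of a deviation of order $k$.

\medskip
{\bf Step 1: truncation.}
Let $y_0 = x_0 - \chi(x_0)$. The function $\chi(x) + y_0 - x$ is $1$-Lipschitz, and it vanishes for $x \ge 0$ with
$|x - x_0| \le R$. For $y \in \R^n$, let $y^*$ be the non-increasing rearrangement of $(|y_l|)$, and put
$$
F(y) = \frac{k}{n} \, f \big( \sqrt n \, (y_1^* + y_0, \ldots, y_n^* + y_0) \big).
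$$
This function is $k/\sqrt n$-Lipschitz and is invariant under permutations and sign changes.
With $Y$ from Lemma~\ref{lem: outliers}, we have $|n F(\chi(\s)) - k f(s(BX))| \le kY$.

\medskip
{\bf Step 2: smoothing.}
We use the regularization of Lasry and Lions \cite{LL},
$$
\Phi(y) = \sup_v \inf_{v'} \Big( F(v') + \tfrac14 \|v - v'\|_2^2 - \tfrac12 \|v - y\|_2^2 \Big).
$$
It inherits the symmetries and the Lipschitz bound of $F$, and $|\Phi - F| \le k^2/n$.
Moreover, $\Phi(y) + \frac12\|y\|_2^2$ is convex and $\Phi(y) - \frac12\|y\|_2^2$ is concave, so $\nabla \Phi$
exists and is $1$-Lipschitz. Proposition~\ref{prop: Taylor} applies to the bounded function
$\Psi = n \Phi(\chi(\s))$, and
\begin{equation} \label{eq: approximation}
\big| \Psi(X)/k - f(s(BX)) \big| \le k + Y.
\end{equation}

\medskip
{\bf Step 3: absorbing the entropy.}
Let $\mu$ be the law of $X$, and let $\nu$ be the probability measure proportional to $e^{\lambda \Psi} \mu$.
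Consider the conditional law under $\nu$ of $X_{ij}$ given all other entries, and let $D_{ij}$ be the
$\nu$-expectation of its entropy relative to the original law of $X_{ij}$.
Put $\mathcal{D} = \sum_{i,j} D_{ij} < \infty$. We apply the sub-additivity of entropy for product measures
\cite[Theorem~4.10]{BLM} to the whole matrix, and conditionally to each column. It gives
$$
D(\nu \| \mu) \le \mathcal{D}, \qquad \sum_j D_j \le \mathcal{D}.
$$
Since $|\RR_{ij}(u)| \lesssim u^2$, for $|\lambda| \le c$ we can apply Lemma~\ref{lem: entropy} to $\lambda\Psi$ as a
function of one entry. Summing over the entries, and using Proposition~\ref{prop: Taylor} and then
Lemma~\ref{lem: resolvent}, we get
$$
\mathcal{D} \lesssim \lambda^2 \E_\nu \sum_{i,j} \big( (\partial_{ij} \Psi)^2 + M_{ij}^2 \big)
\lesssim \lambda^2 (k^2 + \E_\nu \EE) \lesssim \lambda^2 (k^2 + \mathcal{D}).
$$
Therefore there is $\lambda_0>0$, depending only on $K$ and $\kappa$, such that
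$D(\nu \| \mu) \le C \lambda^2 k^2$ for $|\lambda| \le \lambda_0$.

\medskip
{\bf Step 4: conclusion.}
We finish with Herbst's argument. The derivative of $\lambda^{-1} \log \E e^{\lambda \Psi}$ equals
$D(\nu\|\mu)/\lambda^2$. Integrating, we obtain
$\log \E e^{\lambda (\Psi - \E\Psi)} \le C \lambda^2 k^2$ for $|\lambda| \le \lambda_0$.
Markov's inequality with $\lambda = \pm\lambda_0$ gives $\Pr{|\Psi - \E\Psi| > Ck^2} \le 2e^{-k^2}$.
By \eqref{eq: approximation} and Lemma~\ref{lem: outliers},
$$
\Pr{ \big| f(s(BX)) - \E f(s(BX)) \big| > Ck } \le C e^{-ck^2} \quad \text{for every } k \ge 1.
$$
Up to the value of $c$, this is the assertion of the theorem.
\end{proof}

\section{Two applications}

The first application is a matrix form of Theorem~\ref{thm: main}. Call a function of a matrix \emph{invariant}
if it does not change when the matrix is multiplied by orthogonal matrices on either side.

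\begin{corollary}[Invariant norms and distances]
  Let $X$ and $B$ be as in Theorem~\ref{thm: main}. Let $F$ be an invariant function that is $1$-Lipschitz
  in the Hilbert-Schmidt norm. Then for every $t \ge 0$,
  $$
  \Pr{ |F(BX) - \E F(BX)| > t } \le 2 \exp(-ct^2/\|B\|^2).
  $$
\end{corollary}

\begin{proof}
Let $f(y)$ be the value of $F$ at the rectangular diagonal matrix with diagonal $y$.
Then $f$ is $1$-Lipschitz and $F(BX) = f(s(BX))$.
\end{proof}

This covers the operator norm and all Schatten $p$-norms with $p \ge 2$, with a constant that does not depend on $p$.
It also covers non-convex functions, such as any single singular value, or the Hilbert-Schmidt distance
from $BX$ to the set of matrices of rank at most $d$, uniformly in $d$.

The second application concerns the empirical measure $\mathcal{L}(BX)$, which puts mass $1/n$ at each point
$s_l(BX)/\sqrt n$. It gives the rate $n^2 t^2$ that \cite{GZ} obtained for linear statistics under convexity or a
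logarithmic Sobolev inequality.

\begin{corollary}[Functionals of the spectral measure]
  Let $X$ and $B$ be as in Theorem~\ref{thm: main}. Let $F$ be a function of a probability measure on $\R$
  that is $1$-Lipschitz in the quadratic Wasserstein distance. Then for every $t \ge 0$,
  $$
  \Pr{ |F(\mathcal{L}(BX)) - \E F(\mathcal{L}(BX))| > t } \le 2 \exp(-c n^2 t^2/\|B\|^2).
  $$
\end{corollary}

\begin{proof}
The empirical measures of the coordinates of $y/\sqrt n$ and $y'/\sqrt n$ are at distance at most $\|y-y'\|_2/n$.
So $nF(\mathcal{L}(BX))$ is a $1$-Lipschitz function of $s(BX)$.
\end{proof}

\subsection{Symmetric matrices}

The same argument applies to Wigner matrices. Let $\lambda(W)$ be the vector of eigenvalues of $W$ in
non-increasing order.

\begin{theorem}[Concentration of eigenvalues] \label{thm: Wigner}
  Let $W$ be an $n \times n$ real symmetric random matrix whose entries on and above the diagonal are independent,
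  with $\E W_{ij} = 0$ and $\|W_{ij}\|_{\psi_2} \le K$. Assume that $\E W_{ij}^2 = 1$ for $i \ne j$.
  Then for every $1$-Lipschitz function $f : \R^n \to \R$ and every $t \ge 0$,
  $$
  \Pr{ |f(\lambda(W)) - \E f(\lambda(W))| > t } \le 2 e^{-ct^2},
  $$
  where $c>0$ depends only on $K$.
\end{theorem}

\begin{proof}
Take $H = W/\sqrt n$, $\s = \lambda(H)$, $\Sigma = I$, $\kappa = 1$, and $\alpha = x_0 = \delta_j = 0$.
Formula \eqref{eq: trace} becomes $\tr g(H) = n \int g \, d\rho_\av$, and \eqref{eq: Im omega} holds because
$\omega = z + r_\av$. Four changes are needed.

(i) In Lemma~\ref{lem: outliers}, take $S = W$, and let $Q$ be the part of the spectral decomposition of $W$
with eigenvalues outside $[-R\sqrt n, R\sqrt n]$. Then $\tr(QW) = Y^2$, and \eqref{eq: Q} is replaced by
$\|Q\|_\HS \le 2t$. The form $\tr(Q'W)$ is linear, so Hoeffding's inequality replaces \eqref{eq: HW}.

(ii) In Lemma~\ref{lem: resolvent} and in the definition of $D_j$, condition on the minor obtained by deleting
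row and column $j$. The function $\omega_j$ has the additional real term $-H_{jj}$.
Since $\im \omega_j^\circ \ge \eta$, this term exceeds $\frac14 \im \omega_j^\circ$ in absolute value with
conditional probability at most $2\exp(-cn\eta \im \omega_j^\circ)$. So the probability bound for \eqref{eq: good}
persists, with other constants. Each entry lies in at most two columns, so $\sum_j D_j \le 2\mathcal{D}$.

(iii) In Proposition~\ref{prop: Taylor}, the entries of column $j$ correspond to $e = e_j$, with $b_i = e_i$ for
$i \ne j$ and $b_j = e_j/2$. Lemma~\ref{lem: rank two} does not require $b$ and $e$ to be orthogonal.
The linear statistic is $\tr A(H_t)$ instead of $\frac12 \tr A(H_t)$, which affects only constants.

(iv) In the definition of $F$, rearrange the coordinates themselves rather than their absolute values.
Then $\Phi$ is invariant only under permutations, and $a_0$ need not be odd. Oddness was used for two estimates.
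It gave $a(0) = 0$, which is not needed when $\alpha = 0$, and it gave $|a_0| \lesssim 1$ on the range of $\chi$.
If $k \le n$, the latter still holds, because $|a_0'| \le 2$ and $\min_l |a_0(y_l)| \le k/n \le 1$.
If $k > n$, the variable $\frac{n}{k} F(\chi(\s))$ takes values in an interval of length $Cn \le Ck$, and
Lemma~\ref{lem: outliers} alone gives the final estimate.
\end{proof}

\end{document}
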